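# Limits of estimation for quantile correlation regression with censored bivariate outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantile correlation regression models the dependence of two outcomes on a chosen set $\mathbb D$ of pairs of quantile levels. With complete data, its coefficients are root-$n$ estimable whatever the shape of $\mathbb D$. We ask how much of this survives when each outcome has its own censoring time, with no smoothness assumed in the covariates, which are bounded and atomless. Under linear marginal quantile models with density and positivity bounds, the coefficient at a level $\tau$ is uniformly consistently estimable if and only if $\mathbb D$ connects $\tau$ to the coordinate axes. Otherwise no estimator has a guaranteed rate, even at fixed distributions with known margins. Connectedness does not restore the parametric rate. When the margins are known and the covariates of the correlation model take finitely many values, the worst minimax rate over connecting sets is exactly $n^{-1/4}$. In the same setting, every exponent strictly between $1/4$ and $1/2$ is the exact minimax exponent of an explicit fixed set. The extremal sets are spirals.

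## 1 Introduction

Paired event times, such as ages at disease onset in twins, may be more strongly associated in some parts of their range than in others. Li, Cheng and Fine (2014) studied such local association by regressing quantile-specific odds ratios on covariates. Zhang and Peng (2026) proposed a regression model for the correlation of two quantile hits. They proved that their estimator is root-$n$ consistent and asymptotically Gaussian on a compact set $\mathbb D\subset(0,1)^2$ of levels, and they left the extension to censored outcomes open.

For censored pairs, quantile association was developed by Li, Cheng, Chen and Fine (2017) and Chen et al. (2021). Other methods smooth over a covariate (Ding et al., 2015; Geerdens et al., 2018) or use a model for the censoring (van der Laan et al., 2002). Robins and Ritov (1997) showed that, in related missing-data problems, uniformly consistent estimation can be impossible without such assumptions. For a single outcome, one can avoid both smoothing and a censoring model by modelling all quantiles below the level of interest (Portnoy, 2003; Peng and Huang, 2008).

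With two outcomes the levels form a square, and there are many ways to reach a target level. To our knowledge, it has not been determined which sets of modelled levels suffice, or at what rate.

The first contribution of this paper is an exact criterion. Under conditions (C1)–(C4) below, uniformly consistent estimation at $\tau$ is possible precisely when $\mathbb D$ connects $\tau$ to the axes. The connection need not be monotone, rectifiable or even a curve. No compact subset of the open square has this property, so the root-$n$ theorem of Zhang and Peng has no counterpart on their index sets under this censoring model.

The second contribution is to find the cost of a complicated connection. With known margins and finitely-valued covariates in the correlation model, every connecting set allows the rate $n^{-1/4}$, and this uniform bound is sharp. For each $0<p<2$ we also give a fixed set with minimax rate $n^{-(2p+1)/(3p+4)}$. These rates arise from winding around the target, which cannot occur with one outcome.

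Integrating a hazard along a path in the plane goes back to Campbell and Földes (1982). Our lower bounds use the Robins–Ritov device of hiding random signs in a fine partition of the covariate space. The new ingredients are a perturbation that is invisible in all four censoring patterns, a version of it adapted to spirals, and a planar lemma that trades bias against winding.

Section 2 gives the model, the estimator and the criterion. Section 3 gives the rates, and Section 4 concludes. All proofs are in the supplementary material.

## 2 Statistical Model and Method

### 2.1 Quantile correlation regression with censoring

Let $(Y_1,Y_2)$ be event times, $(V_1,V_2)$ censoring times and $Z$ a covariate vector. We observe $n$ independent copies of
$$O=(Z,T_1,T_2,\Delta_1,\Delta_2),\qquad T_j=\min(Y_j,V_j),\quad \Delta_j=I(Y_j\le V_j).$$
Let $Z_1,Z_2,Z_3$ be subvectors of $Z$, each containing the intercept. Write $Q_t(Y_j|Z)$ for the conditional quantile, with $Q_0=0$. For $x=(x_1,x_2)$ put
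$$S(x|z)=P\{Y_j>Q_{x_j}(Y_j|z),\ j=1,2\mid Z=z\},$$
$$G(x|z)=P\{V_j>Q_{x_j}(Y_j|z),\ j=1,2\mid Z=z\}.$$
Let $\Pi(x)=(1-x_1)(1-x_2)$ and $\sigma(x)=\{x_1x_2\Pi(x)\}^{1/2}$. The conditional quantile correlation is $(S-\Pi)/\sigma$, so the Fisher-link model of Zhang and Peng reads
$$S(x|Z)=\Pi(x)+\sigma(x)\tanh\{Z_3^\top\gamma(x)\},\qquad x\in\mathbb D\cap(0,1)^2. \tag{1}$$

Fix $0<b<1$, and put $b'=(1+b)/2$ and $\Omega=[0,b]^2$. Fix a target $\tau\in(0,b)^2$. Throughout, $\mathbb D$ is a closed subset of $\Omega$ containing $\tau$. Define
$$\mathbb A=\{x\in\Omega:x_1x_2=0\},\qquad \mathbb K=\mathbb D\cup\mathbb A .$$
On $\mathbb A$ we always have $S=\Pi$. We call $\mathbb D$ **linked** if $\tau$ lies in the connected component of $\mathbb K$ that contains $\mathbb A$.

### 2.2 Regularity conditions

Fix $L\ge2$ and $0<\kappa\le(1-b')^2/2$. Conditional statements are assumed to hold at every point of the support of $Z$.

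**(C1)** (Data). The pairs $(Y_1,Y_2)$ and $(V_1,V_2)$ are independent given $Z$. The law of $Z$ is fixed, atomless and compactly supported, and $E(ZZ^\top)$ is nonsingular.

**(C2)** (Margins). Given $Z$, the time $Y_j>0$ has density at most $L$, and $Q_t(Y_j|Z)=Z_j^\top\beta_j(t)$ for $t\le b'$. Here $\beta_j$ belongs to the set $\mathcal B_j$ of $L$-Lipschitz functions on $[0,b']$ such that $\beta(0)=0$ and $z^\top\{\beta(t)-\beta(s)\}\ge(t-s)/L$ for all $s<t$ and all $z$ in the support of $Z_j$.

**(C3)** (Correlation). Model (1) holds with $|\gamma(x)|\le L$.

**(C4)** (Censoring and positivity). Given $Z$, the time $V_j\in(0,\infty]$ has density at most $L$ on $(0,\infty)$. Both $S(b',b'|Z)$ and $G(b',b'|Z)$ are at least $\kappa$.

One continuous component makes $Z$ atomless, so $Z_3$ may be discrete. Condition (C2) is a global linear model of the type used by Peng and Huang (2008). No smoothness in $z$ is imposed on the censoring law, or on the copula outside $\mathbb D$.

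Let $\mathcal P(\mathbb D)$ be the class of laws satisfying (C1)–(C4), and define
$$\mathcal R_n(\mathbb D)=\inf_{\widehat\gamma}\sup_{P\in\mathcal P(\mathbb D)}E_P|\widehat\gamma-\gamma(\tau)|.$$
Let $\mathcal R_n^\circ(\mathbb D)\le\mathcal R_n(\mathbb D)$ be the same risk when $\beta_1,\beta_2$ are given to the estimator. Positive constants $c,C$ may depend on $b,L,\kappa,\tau$ and the law of $Z$, but not on $n$ or $\mathbb D$ unless stated.

### 2.3 Path estimator

Suppose that $Z_3$ is constant. On $\mathbb K$, all subjects then have the same value of $S$. Selection by survival does not distort the pooled censoring hazard there, so we can integrate this hazard along a path near $\mathbb K$ and use the result as an inverse weight.

A *path* $\Gamma$ is a finite sequence of horizontal and vertical edges in $\Omega$ leading from $0$ to $\tau$. It may cross or retrace itself. Its length is $|\Gamma|$. Split the sample into three nearly equal parts.

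*Step 1.* With $\mathbb P_n$ denoting the average over the first part, form the Peng–Huang estimating function
$$\Psi_{nj}(\beta,t)=\mathbb P_n Z_j\Big[\Delta_jI\{T_j\le Z_j^\top\beta(t)\}-\int_0^tI\{T_j>Z_j^\top\beta(s)\}\frac{ds}{1-s}\Big].$$
Let $\widehat\beta_j$ minimize $\sup_{t\le b}|\Psi_{nj}(\beta,t)|$, to within $1/n$, over a countable dense subset of $\mathcal B_j$. If the margins are known, take $\widehat\beta_j=\beta_j$. For each remaining subject let $X_j$ solve $Z_j^\top\widehat\beta_j(X_j)=T_j$, with $X_j=1$ if there is no solution.

*Step 2.* Choose $z_0$ and $\delta\ge0$ such that $\pi_0=P(|Z_3-z_0|\le\delta)>0$, and retain the subjects with $|Z_3-z_0|\le\delta$. Let $\widehat H(x)$ be the proportion of retained subjects in the second part with $X_1>x_1$ and $X_2>x_2$.

*Step 3.* For a function $u$ on $\Omega$, define $J_u(O)$ as a sum over the edges of $\Gamma$. The edge from $(t,y)$ to $(t',y)$ contributes
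$$-\operatorname{sgn}(t'-t)\,(1-\Delta_1)\,I\{X_1\text{ lies between }t\text{ and }t',\ X_2>y\}\,u(X_1,y),$$
and vertical edges contribute symmetrically. Let $\iota$ be smooth on $[0,1]$, with $\iota(t)=1/t$ for $t\ge\kappa^2/4$. Let $\widehat J$ be the mean of $J_{\iota(\widehat H)}$ over the retained subjects in the third part, and set
$$\widehat s(z_0)=\min\{1,\widehat H(\tau)e^{-\widehat J}\}.$$
If either retained part is empty, set $\widehat s(z_0)=0$.

This estimates $s(z_0)=\Pi(\tau)+\sigma(\tau)\tanh\{z_0^\top\gamma(\tau)\}$. We compute it at support points $z_0$ forming a basis, invert the link after clipping to the range allowed by (C3), and solve for $\widehat\gamma$. This last operation is Lipschitz.

### 2.4 Asymptotic properties

Two geometric quantities control the error. The first is
$$\operatorname{bias}(\Gamma)=\sup\Big\{\Big|\int_\Gamma f\,dg\Big|:\ f,g\text{ are 1-Lipschitz on }\Omega,\ f=0\text{ on }\mathbb K\Big\}.$$
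It is at most the integral of $\operatorname{dist}(\cdot,\mathbb K)$ along $\Gamma$.

For the second, close $\Gamma$ by the edges $\tau\to(0,\tau_2)\to0$, and let $\omega_\Gamma$ be the winding number of the resulting loop. Put $W=1+|\omega_\Gamma|$, using the largest adjacent value on the loop itself. Define
$$\operatorname{wind}(\Gamma)=\sup_\mu\Big(\int W^2d\mu\Big)^{1/2},$$
where $\mu$ ranges over measures on $\Omega$ whose two marginals are at most Lebesgue measure.

**Proposition 1.** *Under (C1)–(C4), for every path $\Gamma$,*
$$E|\widehat s(z_0)-s(z_0)|\le C\Big\{\operatorname{bias}(\Gamma)+\frac{\operatorname{wind}(\Gamma)}{\sqrt{n\pi_0}}+(\delta+\eta_n)(1+|\Gamma|)\Big\},$$
*where $\eta_n=n^{-1/2}$ for estimated margins and $\eta_n=0$ for known margins.*

**Theorem 2.** *Under (C1)–(C4), the following statements hold.*

*(i) (Consistency). If $\mathbb D$ is linked, then $\mathcal R_n(\mathbb D)\to0$.*

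*(ii) (Impossibility). If $\mathbb D$ is not linked, then $\inf_n\mathcal R^\circ_n(\mathbb D)>0$. Moreover, for any estimators $\widehat\gamma_n$ and any sequence $\zeta_n\to0$, some fixed $P\in\mathcal P(\mathbb D)$ satisfies*
$$\limsup_{n\to\infty}P\{|\widehat\gamma_n-\gamma(\tau)|\ge\zeta_n\}\ge\tfrac12 .$$
*Under this law each $Y_j$ is uniform on $[0,1]$ given $Z$, and each derivative of $S(\cdot|z)$ and $G(\cdot|z)$ is bounded uniformly in $z$.*

**Remark 1** (Two censoring times are needed). Suppose $V_1=V_2$, and let $j$ index the larger of the two quantiles $Q_j=Q_{\tau_j}(Y_j|Z)$. Then
$$P(T_1>Q_1,T_2>Q_2|Z)=S(\tau|Z)\,P(T_j>Q_j|Z)/(1-\tau_j).$$
This familiar reduction under univariate censoring (compare Lin and Ying, 1993; Chen et al., 2021) gives an unbiased estimating equation at a single level. Theorem 2(ii) shows that a single level no longer suffices with separate censoring times.

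## 3 Minimax Rates

### 3.1 Examples of index sets

**Example 1** (The diagonal). The applications of Zhang and Peng use diagonal segments such as $\{(t,t):0.2\le t\le0.8\}$. These are not linked, but they become linked when extended to the origin.

More generally, suppose that $\mathbb K$ contains a curve from $0$ to $\tau$ made of finitely many arcs, each monotone in each coordinate. Its staircase approximations have bounded length and winding number, and their bias tends to zero. If $Z_3$ takes finitely many values, Proposition 1 with $\delta=0$ gives $\mathcal R_n(\mathbb D)=O(n^{-1/2})$, with unknown margins.

**Example 2** (Spirals). Put $y=x-\tau$, and fix $\varrho>0$ with $\{|y|_\infty\le3\varrho\}\subset(0,b)^2$. Let $\varphi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1/3]$ and to $1$ on $[2/3,\infty)$. On the frame $\mathbb F=\{\varrho<|y|_\infty<2\varrho\}$, the function
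$$\vartheta(y)=I(y_1>0)\,\varphi(y_2/\varrho+1/2)$$
is smooth modulo 1. For a smooth, strictly decreasing $R$ on $(\varrho,2\varrho]$, define
$$\mathbb D[R]=(\Omega\setminus\mathbb F)\cup\{x\in\mathbb F:\ R(|y|_\infty)-\vartheta(y)\in\mathbb Z\}.$$

Inside the frame, this closed set is a spiral. It follows the square $R=i$ counterclockwise and moves inward to the square $R=i+1$ along the right-hand side. The closure of the spiral meets both boundaries of the frame, so $\mathbb D[R]$ is linked. For $p>0$, let $\mathbb D_p=\mathbb D[R]$ with
$$R(u)=(u/\varrho-1)^{-1/p}.$$

### 3.2 Formal results

**Theorem 3** (Worst linked set). *Assume (C1)–(C4), and let $Z_3$ take finitely many values. With known margins,*
$$c\,n^{-1/4}\le\sup_{\mathbb D\text{ linked}}\mathcal R_n^\circ(\mathbb D)\le C\,n^{-1/4}.$$

The lower bound comes from an evenly spaced spiral with about $n^{1/4}$ turns. To see the exponent, consider $M$ turns. Following them repeats nearly the same sampling error $M$ times, at cost $Mn^{-1/2}$. Cutting across them costs $M^{-2}$ per gap, or $M^{-1}$ in total.

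The next theorem shows that slow rates also occur for sets that do not depend on $n$.

**Theorem 4** (Fixed sets). *Under the assumptions of Theorem 3, for each $0<p<2$ there are positive constants $c_p,C_p$ such that*
$$c_p\,n^{-(2p+1)/(3p+4)}\le\mathcal R_n^\circ(\mathbb D_p)\le C_p\,n^{-(2p+1)/(3p+4)} .$$

**Remark 2** (Scope). All the lower bounds hold for arbitrary $Z_3$, and a fortiori with unknown margins. Their constructions move the intercept of $\gamma(\tau)$. If $Z_3$ contains a binary covariate such as zygosity, perturbing only the group where it equals one gives the same lower bounds for its coefficient.

**Remark 3** (Smooth copulas). The lower bounds in Theorems 3 and 4 use densities that grow with $n$ near the corners of the spiral. Bounding derivatives does not restore a uniform root-$n$ rate. Let $q\ge2$ be an integer, and restrict the derivatives of $S(\cdot|z)$ and $G(\cdot|z)$ up to order $q$ to be at most 2 in absolute value. The supremum in Theorem 3 is then still at least $c_q\,n^{-(q+1)/(2q+4)}$.

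## 4 Conclusion

Under covariate-dependent bivariate censoring, the set of levels on which quantile correlation regression is assumed determines what can be estimated. In the model (C1)–(C4), a connection to the axes is necessary and sufficient for uniform consistency. With discrete correlation covariates, the full diagonal gives root-$n$ estimation, whereas spirals force slower rates.

We have not determined whether the upper bounds in Theorems 3 and 4 persist with unknown margins or continuous $Z_3$. In those cases we prove consistency and the lower bounds. The sharp exponent in Remark 3 also remains open.

## Supplementary Material

### A.1 The marginal estimator

**Lemma A.1.** $E\sup_{t\le b}|\widehat\beta_j(t)-\beta_j(t)|\le Cn^{-1/2}$.

*Proof.* Drop the index $j$. The mean of $\Psi_n$ is
$$\Psi(\beta,t)=\mu(\beta(t))-\int_0^t\nu(\beta(s))\frac{ds}{1-s},$$
where $\mu(v)=E\{Z\Delta I(T\le Z^\top v)\}$ and $\nu(v)=E\{ZI(T>Z^\top v)\}$. Both functions are Lipschitz, and $\Psi$ vanishes at the true $\beta$. Halfspaces form a VC class, so $E\sup_{\beta,t}|\Psi_n-\Psi|\le Cn^{-1/2}$ (van der Vaart and Wellner, 1996, Theorem 2.14.1). Hence $E\sup_t|\Psi(\widehat\beta,t)|\le Cn^{-1/2}$.

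Put $e=\widehat\beta-\beta$, which is bounded. Given $Z$, uncensored events have subdensity at least $c$ on $[0,Q_{b'}]$. Also $Z^\top\widehat\beta(t)\ge0$ and $Q_{b'}-Q_b\ge c$. For $t\le b$, therefore,
$$e(t)^\top\{\mu(\widehat\beta(t))-\mu(\beta(t))\}\ge cE\big[|Z^\top e(t)|\min\{|Z^\top e(t)|,c\}\big]\ge c|e(t)|^2 .$$
Thus $c|e(t)|\le|\Psi(\widehat\beta,t)|+C\int_0^t|e(s)|\,ds$, and Gronwall's inequality applies. ∎

### A.2 Proof of Proposition 1

Condition on the first part of the sample, and let $\eta=\max_j\sup_{t\le b}|\widehat\beta_j-\beta_j|$. Define $\widetilde S_z,\widetilde G_z$ as $S(\cdot|z),G(\cdot|z)$ with $\widehat\beta_j$ in place of $\beta_j$. These functions are $C$-Lipschitz and within $C\eta$ of the originals on $\Omega$. We may assume that they are at least $\kappa/2$. Otherwise $\eta\ge c$, and the error is trivially at most $C\eta$.

Taking expectations in the retained population, put
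$$H=E(\widetilde S_Z\widetilde G_Z),\qquad \overline G=E\widetilde G_Z,\qquad \alpha=E(\widetilde S_Z\,d\widetilde G_Z).$$
By conditional independence, $H(x)=P(X>x)$ and $EJ_u=\int_\Gamma u\,\alpha$.

*Bias.* Fix a retained covariate value $z_*$ and put $f_z=\widetilde S_z-S(\cdot|z_*)$. By (1), $|f_z|\le C(\delta+\eta)$ on $\mathbb K$. Since $\overline G(0)=1$,
$$\int_\Gamma\frac{\alpha}{H}-\log\overline G(\tau)=E\int_\Gamma\frac{f_Z}{H}\,d\widetilde G_Z-E\int_\Gamma\frac{f_Z\widetilde G_Z}{H\overline G}\,d\overline G .$$
Each integrand is $C$-Lipschitz and is $O(\delta+\eta)$ on $\mathbb K$. Soft thresholding writes it as a $C$-Lipschitz function vanishing on $\mathbb K$, plus a function bounded by $C(\delta+\eta)$. The display is therefore at most $C\{\operatorname{bias}(\Gamma)+(\delta+\eta)|\Gamma|\}$ in absolute value. Also,
$$H(\tau)/\overline G(\tau)=s(z_0)+O(\delta+\eta).$$

*Stochastic error.* Condition also on the two retained sample sizes, and let $N\ge1$ be the smaller one. The signed number of horizontal edges of $\Gamma$ passing below a generic point $x$ is at most $W(x)$ in absolute value. The same holds for vertical edges to its left. Summation by parts gives
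$$|J_u|\le2W(X)\|u\|_\infty+\mathcal V_u(X), \tag{2}$$
where
$$\mathcal V_u(x)=I(x_1\le b)\int_0^bW(x_1,t)\,|u(x_1,dt)|+I(x_2\le b)\int_0^bW(t,x_2)\,|u(dt,x_2)|.$$

Let $X$ be independent of $\widehat H$, and put $\Xi=W(X)+\mathcal V_H(X)+\mathcal V_{\widehat H}(X)$. The coordinates of $X$ have bounded densities on $[0,b]$. The measure $|\widehat H(x_1,dt)|$ has mass at most one, and its mean is $|H(x_1,dt)|\le C\,dt$. The same holds in the other coordinate. By Cauchy–Schwarz,
$$E\,\Xi^2\le C\operatorname{wind}(\Gamma)^2. \tag{3}$$
This holds whatever the size of the sample defining $\widehat H$.

By (2), $|J_{\iota(\widehat H)}|\le C\Xi$. Hence $\widehat J$ differs from its conditional mean $\int_\Gamma\iota(\widehat H)\alpha$ by at most $C\operatorname{wind}(\Gamma)N^{-1/2}$ in $L^1$.

Put $e=\widehat H-H$ and write
$$\iota(\widehat H)-1/H=\iota'(H)e+F(H,\widehat H),\qquad F(t,t')=\iota(t')-\iota(t)-\iota'(t)(t'-t).$$
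The term $\int_\Gamma\iota'(H)e\,\alpha$ is a mean of independent centered variables. Each has variance at most $C\operatorname{wind}(\Gamma)^2$, by (2) and by (3) for a sample of size one.

On the convex set $|t'-t|\le\|e\|_\infty$, both $F$ and its gradient are bounded by $C\|e\|_\infty$. Thus $|J_{F(H,\widehat H)}|\le C\|e\|_\infty\Xi$. The VC bound gives $E\|e\|_\infty^2\le C/N$. Combining these estimates with Cauchy–Schwarz yields
$$E\Big|\widehat J-\int_\Gamma\alpha/H\Big|\le C\operatorname{wind}(\Gamma)N^{-1/2}.$$

Finally, $\widehat s$ is bounded and $\overline G(\tau)\ge\kappa/2$, so
$$|\widehat s(z_0)-H(\tau)/\overline G(\tau)|\le C\{|e(\tau)|+|\widehat J-\log\overline G(\tau)|\}.$$
The case $N=0$ is covered because $\operatorname{wind}(\Gamma)\ge b$. The proposition follows from $E\max(N,1)^{-1/2}\le C(n\pi_0)^{-1/2}$ and Lemma A.1. ∎

### A.3 A planar lemma and the upper bounds

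Staying close to $\mathbb K$ does not immediately control the bias, because the path may be very long. The same difficulty underlies Whitney's (1935) function that is nonconstant on a connected set of critical points. The next lemma can be viewed as a quantitative relative of the planar $C^{1,1}$ Sard theorem (Bates, 1993). Its proof does not use that theorem.

**Lemma A.2.** *If $\mathbb D$ is linked, then for every integer $M\ge1$ there is a path with $|\omega_\Gamma|\le M$ and $\operatorname{bias}(\Gamma)\le2/M$.*

*Proof.* Divide $\ell=[0,b]\times\{\tau_2\}$ into $M$ equal closed pieces. Take a rectangular grid on $\Omega$ whose cells have diameter at most $\epsilon$ and whose vertices include $\tau$ and the endpoints of the pieces. Consider the closed cells that meet the component of $\mathbb K$ containing $\mathbb A$. Their edges form a connected graph containing $(0,\tau_2)$ and $\tau$. Add to the graph every piece of $\ell$ that meets it.

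In the enlarged graph, choose a simple route from $(0,\tau_2)$ to $\tau$ with the fewest edges off $\ell$. No two of its excursions from $\ell$ start in the same piece. Otherwise we could travel between their starting points along that piece and erase loops, using fewer edges off $\ell$. Hence there are at most $M$ excursions. Prefix the edge from $0$ to $(0,\tau_2)$ to obtain $\Gamma$.

Each excursion and its chord in $\ell$ form a simple closed polygon. The function $\omega_\Gamma$ is the sum of the winding numbers of these polygons, so $|\omega_\Gamma|\le M$.

Let $f,g$ be 1-Lipschitz with $f=0$ on $\mathbb K$. The initial edge contributes nothing to $\int_\Gamma f\,dg$. The edges in $\ell$ have total length at most one and lie within $1/M+\epsilon$ of $\mathbb K$. They contribute at most $1/M+\epsilon$.

On the excursions, $f$ agrees with
$$f_\epsilon=f\cdot\min\{1,(2-\operatorname{dist}(\cdot,\mathbb K)/\epsilon)_+\}.$$
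We have $|f_\epsilon|\le2\epsilon$ and $|\nabla f_\epsilon|\le3$. The gradient of a Lipschitz function vanishes almost everywhere on its zero set. Thus $\nabla f_\epsilon=0$ almost everywhere outside $U_\epsilon=\{0<\operatorname{dist}(\cdot,\mathbb K)\le2\epsilon\}$.

Green's formula extends to Lipschitz functions by mollification. It bounds the integral of $f_\epsilon\,dg$ around each polygon by $3\operatorname{Leb}(U_\epsilon)$. Each chord contributes at most $2\epsilon$, so
$$\operatorname{bias}(\Gamma)\le1/M+\epsilon+M\{3\operatorname{Leb}(U_\epsilon)+2\epsilon\}.$$
Since $U_\epsilon$ decreases to the empty set, a small $\epsilon$ completes the proof. ∎

*Proof of Theorem 2(i).* Fix $M$, the corresponding path $\Gamma$, and $\delta>0$. Proposition 1 gives
$$\limsup_n\mathcal R_n(\mathbb D)\le C\{1/M+\delta(1+|\Gamma|)\}.$$
Let $\delta\to0$, and then let $M\to\infty$. ∎

*Upper bound in Theorem 3.* Take $\delta=\eta_n=0$. The path of Lemma A.2 has $\operatorname{wind}(\Gamma)\le M+1$, so $\mathcal R_n^\circ\le C(M^{-1}+Mn^{-1/2})$. Choose $M=\lceil n^{1/4}\rceil$. ∎

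*Upper bound in Theorem 4.* Use the following path.

1. Go up the axis and along $\ell$ to the outer boundary of $\mathbb F$.
2. Follow the spiral for $M-1$ turns, reaching $R=M$.
3. Continue along $\ell$ to the inner boundary of $\mathbb F$.
4. Go around that boundary $M-1$ times clockwise, and finish along $\ell$ at $\tau$.

Replace the curved arcs by staircases fine enough to add at most $M^{-2p-1}$ to the bias. The only other portion outside $\mathbb K$ is in step 3. It has length $\varrho M^{-p}$ and stays within $CM^{-p-1}$ of $\mathbb K$. Thus $\operatorname{bias}(\Gamma)\le CM^{-2p-1}$.

The winding number vanishes outside the closed frame, and its absolute value inside is at most $\min(R,M)$. Every admissible $\mu$ satisfies $\mu(|y|_\infty\in I)\le4|I|$ for intervals $I$. Hence, for $p<2$,
$$\operatorname{wind}(\Gamma)^2\le C+C\int_0^1\min(u^{-1/p},M)^2du\le C_pM^{2-p}.$$
Apply Proposition 1 with $\delta=\eta_n=0$ and $M=\lceil n^{1/(3p+4)}\rceil$. ∎

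### A.4 Perturbations hidden by censoring

From now on, each $Y_j$ is uniform on $[0,1]$ given $Z$, and $V_j\in(0,1]$. Then (C2) holds, and $S,G$ are the conditional joint survival functions. For smooth $S,G$, the subdensities of $(T_1,T_2)$ in the four censoring patterns are
$$\mathsf p[S,G]=(G\,\partial_{12}S,\ \ \partial_1S\,\partial_2G,\ \ \partial_2S\,\partial_1G,\ \ S\,\partial_{12}G).$$

Let $S_0$, $m>0$ and $r$ be smooth on $[0,1]^2$, with $(S_0,m,r)=(\Pi,1,0)$ outside a compact subset of $(0,b')^2$. Assume that $d:=\partial_{12}S_0\ge1/2$. Put $(g_1,g_2,g_3)=(x_1,x_2,S_0-1)$ and
$$a_3=\frac{\partial_{12}m}{d},\qquad a_1=\partial_1m-a_3\partial_1S_0,\qquad a_2=\partial_2m-r-a_3\partial_2S_0 . \tag{4}$$
For $\varepsilon>0$ and $\lambda\in\{-1,1\}^3$, define
$$A_\lambda=m+\sum_{k=1}^3a_k(\lambda_k/\varepsilon-g_k),\qquad B_\lambda=\frac{1+\varepsilon\sum_k\lambda_kg_k}{m}.$$
We use the norm $\|f\|_d=\sup(|f|+|\partial_1f|+|\partial_2f|+|\partial_{12}f|/d)$.

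**Lemma A.3.**

*(a) If $\partial_1m=0$ and $\partial_2m=r$ near $\mathbb D$, then $A_\lambda=m$ on $\mathbb D$ for every $\lambda$.*

*(b) For any smooth $S,G$ and uniformly distributed $\lambda$,*
$$\big|E_\lambda\mathsf p[SA_\lambda,GB_\lambda]-\mathsf p[S,G]\big|\le C(|r|+|\partial_1r|)$$
*pointwise. Here $C$ depends only on the $C^1$ norms of $S$ and $G/m$.*

*(c) If $\|m-1\|_d$ and all $\|a_k\|_d$ are $O(\varepsilon^2)$, then $\|A_\lambda-1\|_d$ and $\|B_\lambda-1\|_d$ are $O(\varepsilon)$ as $\varepsilon\to0$.*

*(d) Let $A,B$ be smooth, with $\|A-1\|_d,\|B-1\|_d\le1/2$. Suppose that $B(0)=1$ and that $A=1$ outside a compact subset of $(0,b')^2$. Then $S_0A$ and $S_0B$ are survival functions satisfying (C4), and $S_0A$ has uniform margins.*

*Proof.* For (a), all the $a_k$ vanish near $\mathbb D$.

For (b), averaging over the signs gives
$$1-E_\lambda A_\lambda(x)B_\lambda(x')=\frac{N(x,x')}{m(x')},$$
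where
$$N(x,x')=m(x')-m(x)-\sum_ka_k(x)\{g_k(x')-g_k(x)\}.$$
By (4), at $x'=x$ we have $N=\partial_{x_1'}N=\partial_{x_1'}\partial_{x_2'}N=0$ and $\partial_{x_2'}N=r$. Taylor's formula gives smooth $N_1,N_2$ with
$$N=r(x)(x_2'-x_2)+(x_1'-x_1)^2N_1+(x_2'-x_2)^2N_2 .$$
Each component of $\mathsf p[S,G]$ equals $D_1D_2\{S(x)G(x')\}$ at $x'=x$, for some choice of $D_j\in\{\partial_{x_j},\partial_{x_j'}\}$. Such an operation annihilates every smooth multiple of $(x_j'-x_j)^2$. The difference in (b) therefore has components $\pm D_1\{S(x)r(x)G(x')/m(x')\}$ at $x'=x$, which gives the bound.

Part (c) follows from $\|fg\|_d\le C\|f\|_d\|g\|_d$ and $\|g_k\|_d\le C$.

For (d), note that $S_0$ is a survival function with uniform margins, so $|\partial_jS_0|\le1\le2d$. Thus
$$\partial_{12}(S_0A)\ge d(1-2\|A-1\|_d)\ge0,$$
and likewise for $B$. Both products equal one at the origin and vanish on the top and right edges, so they are survival functions. The first agrees with $\Pi$ on the boundary and at $(b',b')$. The second has first derivatives bounded by 2, and is at least $\Pi(b',b')/2\ge\kappa$ at $(b',b')$. ∎

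We realize the average over $\lambda$ as follows. Since $Z$ is atomless, its support can be partitioned into $jn^2$ cells of equal probability, for any integer $j\ge1$. Assign an independent uniform $\lambda$ to each cell, which defines a random function $\lambda(z)$. With probability at least $1-1/j$, the sampled covariates fall in distinct cells. Given such covariates, the signs of the subjects are independent, so each subject has the averaged density in Lemma A.3(b).

### A.5 Proof of Theorem 2(ii)

In a compact metric space, points in different components are separated by a set that is both open and closed. Hence $\mathbb K$ is a disjoint union of compact sets $\mathbb K'\ni\tau$ and $\mathbb K''\supset\mathbb A$. Choose a smooth $\chi:[0,1]^2\to[0,1]$, compactly supported in $(0,b')^2$, that equals one near $\mathbb K'$ and zero near $\mathbb K''$.

Apply Lemma A.3 with $S_0=\Pi$, $m=1+\varepsilon^2\chi$, $r=0$ and a small fixed $\varepsilon$. The conditional laws given by $(\Pi,\Pi)$ and by $(\Pi A_{\lambda(z)},\Pi B_{\lambda(z)})$ belong to $\mathcal P(\mathbb D)$. Indeed, on $\mathbb D$ their quantile correlations are small and do not depend on $z$, so (1) holds with zero slopes.

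The two intercepts at $\tau$ differ by at least $c\varepsilon^2$. After averaging over $\lambda(\cdot)$, the two laws of the sample are within $1/j$ in total variation. Le Cam's two-point bound gives $\inf_n\mathcal R_n^\circ>0$.

To obtain a fixed law, we superpose perturbations, as in the slow-rate constructions of Devroye (1982). Let $A_{j,\lambda},B_{j,\lambda}$ be the factors above with $\varepsilon_j=2^{-j}\varepsilon$. Choose increasing $n_j$ with $\zeta_{n_j}\le c_*\varepsilon_j^2$, for a small constant $c_*$. Take independent fair bits $o_j$ and independent sign functions $\lambda_j(\cdot)$, where $\lambda_j$ uses $jn_j^2$ cells. Put
$$S(\cdot|z)=\Pi\prod_{j\ge1}A_{j,\lambda_j(z)}^{\,o_j},\qquad G(\cdot|z)=\Pi\prod_{j\ge1}B_{j,\lambda_j(z)}^{\,o_j}.$$
The $j$th factors are $1+O(\varepsilon_j)$ in every $C^q$ norm. The products therefore converge in every such norm, uniformly in $z$, and equal $1+O(\varepsilon)$. By Lemma A.3(a) and (d), every realization lies in $\mathcal P(\mathbb D)$ when $\varepsilon$ is small.

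Fix all the bits and sign functions except $o_j$ and $\lambda_j$. Changing $o_j$ changes $\gamma(\tau)$ by at least $2c_*\varepsilon_j^2$. Apply Lemma A.3(b) to each subject, absorbing the other factors into $S$ and $G$. At sample size $n_j$, the two averaged laws are then within $1/j$ in total variation.

The prior mean of $P\{|\widehat\gamma_{n_j}-\gamma(\tau)|\ge\zeta_{n_j}\}$ is consequently at least $(1-1/j)/2$. By the reverse Fatou lemma, the upper limit of these probabilities has prior mean at least $1/2$. Some realization therefore has the required property. ∎

### A.6 Lower bounds for spirals

For a spiral we take $m$ to be a staircase that rises slowly along the turns. The function $r$ records this slow rise, which is the only part of the perturbation that the data can detect.

**Lemma A.4.** *Suppose that $R$ takes every value in $(M,2M)$. Suppose also that, on the interval $I=\{u:M<R(u)<2M\}$,*
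$$|I|\le Mw\le1,\qquad |R^{(i)}|\le C_0w^{-i}\quad(1\le i\le4).$$
*There are positive $M_0,c$, which may depend on $C_0$, such that $M\ge M_0$ and $nw^3\le M$ imply $\mathcal R_n^\circ(\mathbb D[R])\ge cMw^2$.*

*Proof.* Put $h=c_0w$ with $c_0=\min\{1,1/(4C_0)\}$. Taking $M_0$ large makes $h$ small relative to $\varrho$. Define the corner zone and the slanted zone by
$$\Sigma=\{x\in\mathbb F:\min(|y_1+y_2|,|y_1-y_2|)\le h\},$$
$$\Sigma'=\{x\in\mathbb F:y_1>0,\ |y_2|\le\varrho/6\}.$$

*The null law.* Let $\psi$ be smooth, with $\psi(0)=\psi'(0)=0$ and $0\le\psi''\le1$. Let $\psi''=1$ on $[-2,2]$ and $\psi''=0$ outside $[-3,3]$. Let $\xi\ge0$ be a fixed smooth cutoff, equal to one for $|y|_\infty\le2\varrho$ and to zero for $|y|_\infty\ge3\varrho$. Put
$$S_0=\Pi+c_1\xi h\Big\{\psi\Big(\frac{y_1+y_2}h\Big)-\psi\Big(\frac{y_1-y_2}h\Big)\Big\}.$$
Since $|\psi'|\le3$,
$$d=1+\frac{c_1\xi}{h}\Big\{\psi''\Big(\frac{y_1+y_2}h\Big)+\psi''\Big(\frac{y_1-y_2}h\Big)\Big\}+O(c_1).$$
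Fix $c_1>0$ so small that $d\ge1/2$ and $|S_0-\Pi|\le\sigma/4$. Near $\Sigma$, the density $d$ equals the constant $1+c_1/h$. Near $\Sigma'$, we have $d=1$, and $S_0-\Pi$ is affine with bounded coefficients. The null law has $S=G=S_0$ for all $z$.

*The staircase.* Let $\psi_1$ be smooth, with $\psi_1(t)=|t|$ for $|t|\ge1$ and $|\psi_1(t)-|t||\le1$ everywhere. The function
$$\rho=\frac h2\Big\{\psi_1\Big(\frac{y_1+y_2}h\Big)+\psi_1\Big(\frac{y_1-y_2}h\Big)\Big\}$$
is within $h$ of $|y|_\infty$ and equals it on $\mathbb F\setminus\Sigma$. Its derivatives of order $i\ge1$ are $O(w^{1-i})$.

Put $\Phi(t)=\lfloor t\rfloor+\varphi(t-\lfloor t\rfloor)$ and $\theta=\varepsilon^2$. On the region $M+1\le R(|y|_\infty)\le2M-1$ we have $|R(\rho)-R(|y|_\infty)|\le1/4$. There, define
$$k=\Phi(R(\rho)-\vartheta)+\vartheta,\qquad m=1+\theta Mw^2\varphi(k/M-1),\qquad r=\theta w^2\varphi'(k/M-1)\,\partial_2\vartheta .$$
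Because $\Phi(t+1)=\Phi(t)+1$, integer jumps of $\vartheta$ do not affect $k$, so $k$ is smooth. Also $|k-R(\rho)|\le1$. For $M\ge M_0$, the function $m$ therefore extends smoothly by $1$ on the outside and by $1+\theta Mw^2$ on the inside. Extend $r$ by zero.

Both $\partial_1m$ and $\partial_2m-r$ contain the factor $\Phi'(R(\rho)-\vartheta)$. On the spiral, its argument is within $1/4$ of an integer, while $\Phi'$ vanishes within $1/3$ of the integers. Hence Lemma A.3(a) applies.

*Validity of the alternatives.* Derivatives of $m$ of order $1\le i\le4$ are $O(\theta w^{2-i})$, so $\|m-1\|_d=O(\theta)$. We bound the functions $a_1,a_2,a_3$ in three regions.

- On $\Sigma$, we have $r=0$, and $d$ is locally constant and of order $1/w$. Derivatives of $S_0$ of order $i\ge1$ are $O(w^{1-i})$. By (4), derivatives of $a_j$ of order $0\le i\le2$ are $O(\theta w^{1-i})$. In particular $|\partial_{12}a_j|\le C\theta d$.
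- On $\Sigma'$, we have $\rho=y_1$. Differentiating $m$ or $r$ costs a factor $O(1/w)$ in $x_1$, but only $O(1)$ in $x_2$. Thus $a_j$ and $\partial_2a_j$ are $O(\theta w)$, while $\partial_1a_j$ and $\partial_{12}a_j$ are $O(\theta)$.
- Elsewhere, $r=0$ and $m$ depends locally on at most one coordinate. Then $a_3=0$, and $a_j=\partial_jm$ for $j=1,2$. These functions and their gradients are $O(\theta)$, and their mixed derivatives vanish.

Hence $\|a_j\|_d\le C\theta$ for $j=1,2,3$. By Lemma A.3, for a small fixed $\varepsilon$ every law
$$S(\cdot|z)=S_0A_{\lambda(z)},\qquad G(\cdot|z)=S_0B_{\lambda(z)}$$
belongs to $\mathcal P(\mathbb D[R])$. These laws share one value of $\gamma(\tau)$, and it differs from the null value by at least $c\theta Mw^2$.

*Statistical distance.* Since $Mw\le1$,
$$|r|+|\partial_1r|\le C\theta(w^2+w/M)\le C\theta w/M.$$
The support of $r$ has area at most $CMw$. All four null subdensities are bounded below there, because $d\ge1/2$ and $\mathbb F\subset\Omega$. By Lemma A.3(b), the chi-squared divergence of the averaged one-subject law from the null law is at most
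$$C\,Mw\,(\theta w/M)^2=C\theta^2w^3/M. \tag{5}$$

If $nw^3\le M$ and $\varepsilon$ is small, the $n$-fold products are within $1/4$ in total variation. Realizing the signs on $4n^2$ cells adds at most $1/4$. Le Cam's two-point bound completes the proof. ∎

*Lower bound in Theorem 3.* Apply Lemma A.4 with $R(u)=M(3-u/\varrho)$, $w=1/M$ and $M=\lceil\max(M_0,n^{1/4})\rceil$. It gives the bound $c/M$. ∎

*Lower bound in Theorem 4.* For $R(u)=(u/\varrho-1)^{-1/p}$ we have $|I|\le M^{-p}$ and $|R^{(i)}|\le C_pM^{1+pi}$ on $I$. Lemma A.4 applies with $w=M^{-p-1}$ and $M=\lceil\max(M_0,n^{1/(3p+4)})\rceil$. It gives the bound $c_pM^{-2p-1}$. ∎

*Proof of Remark 3.* Use the evenly spaced spiral with $w=1/M$, but take $S_0=\Pi$ and $\theta=\varepsilon^2w^q$. All derivatives of $m-1$ and of the $a_j$ up to order $q$ are now $O(\varepsilon^2)$. For small $\varepsilon$, the alternatives are therefore valid and satisfy the stated derivative bounds. The separation has order $M^{-q-1}$, and (5) is $O(\varepsilon^4M^{-2q-4})$. Choose $M=\lceil\max(M_0,n^{1/(2q+4)})\rceil$. ∎
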